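# THE HOMOTOPY TYPE OF THE EFFICIENT SET OF A SEMISTRICTLY QUASICONCAVE VECTOR MAXIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of $m$ continuous semistrictly quasiconcave functions, at least one of them strictly quasiconcave, over a closed convex subset of $\mathbb R^n$. Without any boundedness assumption, we prove that the efficient solution set is an absolute neighborhood retract. It is homotopy equivalent to the open set of reference points at which the Chebyshev scalarization has a nonempty compact solution set. This gives necessary and sufficient conditions for arcwise connectedness and for contractibility. For fixed $m\ge2$ and arbitrary $n$, the homotopy types that occur are exactly those of the open subsets of $\mathbb R^{m-1}$. We also show that the weakly efficient solution set need not be contractible, even on a compact domain.

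*2020 Mathematics Subject Classification.* 90C29, 90C26, 54C55.

*Key words and phrases.* Vector optimization, semistrict quasiconcavity, efficient solution set, absolute neighborhood retract, homotopy type.

## 1. Introduction

Connectedness and contractibility are basic questions about the solution sets of a vector optimization problem. Contractibility of the efficient point set of a convex set was studied by Peleg [18] and Luc [16]. For continuous quasiconcave objectives on a compact convex domain, Warburton [19] showed that the weakly efficient set is connected. Benoist [1] obtained connectedness of the efficient set for semistrictly quasiconcave objectives.

Suppose now that the objectives are continuous, semistrictly quasiconcave and finite in number, and that one of them is strictly quasiconcave. On a compact convex domain, the efficient set is arcwise connected by a theorem of Huy [14, Theorem 3.1], and contractible by a theorem of Benoist [2, Theorem 3.1]; see also [3] for efficient frontiers. Huy and Yen [15] extended contractibility to noncompact domains on which all the intersections of upper level sets of the objectives are compact. Without compactness, the efficient set of a semistrictly quasiconcave problem may be disconnected [7], and may have many components [12]. Work in that setting has dealt with the unboundedness of the components [10, 11] and with special data, such as convex polynomials [9].

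This paper determines the homotopy type of the efficient set $E(P)$ with no compactness assumption. Let $f_1,\dots,f_m$ be objectives as in the preceding paragraph, defined on a closed convex set $X\subset\mathbb R^n$. Let $W$ be the set of those $w\in\mathbb R^m$ for which $\min_i(f_i(x)-w_i)$ has a nonempty compact set of maximizers on $X$. We prove the following.

(a) $E(P)$ is an absolute neighborhood retract, $W$ is open, and $(f_1,\dots,f_m):E(P)\to W$ is a homotopy equivalence (Theorem 3.1). Thus $E(P)$ is arcwise connected if and only if $W$ is connected, and it is contractible if and only if $W$ is contractible.

(b) For $m\ge 2$, $E(P)$ is homotopy equivalent to an open subset of $\mathbb R^{m-1}$. Conversely, every open subset of $\mathbb R^{m-1}$ is homeomorphic to the efficient set of such a problem, with $n=m$ (Theorem 4.1).

The theorems on $E(P)$ quoted from [2, 14, 15] fall under the case $W=\mathbb R^m$. In that case (a) shows that $E(P)$ is even an absolute retract. We prove (a) for locally compact convex sets in normed spaces and for compact families of objectives. To our knowledge, (a) and (b) are new.

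Several tools come from earlier work. Contracting an efficient set by means of a continuous selection of dominating points is an idea of Peleg [18]. Our selection is an infinite version of the classical method of successive concessions. It is related to the level constraints of [7, 14] and to Benoist's sequential approach [1, 2]. The scalarization is standard [17], and scalarizations of this kind have been used to build contractions under stronger strictness assumptions, for example in [6].

Section 2 fixes the notation. Section 3 contains the homotopy equivalence and its consequences. In Section 4 we classify the homotopy types and give an example which shows the limits of the results.

## 2. Preliminaries

Let $X$ be a nonempty convex subset of a normed space, and assume that $X$ is locally compact in its relative topology. Closed convex sets and open convex sets in $\mathbb R^n$ are examples. Being connected, locally compact and metrizable, $X$ is separable.

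Let $I$ be a nonempty compact metric space, and let $C(I)$ be the space of continuous functions $u=(u_i)_{i\in I}$ with the maximum norm. In the classical case, $I=\{1,\dots,m\}$ and $C(I)=\mathbb R^m$. We write $u\le u'$ (resp., $u\ll u'$) if $u_i\le u'_i$ (resp., $u_i<u'_i$) for all $i$. The constant function $1$ is denoted by $e$.

We study the problem

$$(P)\qquad \text{Maximize } F(x)=(f_i(x))_{i\in I}\quad\text{subject to } x\in X,$$

where $(i,x)\mapsto f_i(x)$ is continuous on $I\times X$. Then $F:X\to C(I)$ is continuous.

**Definition 2.1.** A point $x\in X$ is *efficient* if $F(y)\ge F(x)$ implies $F(y)=F(x)$. It is *weakly efficient* if no $y\in X$ satisfies $F(y)\gg F(x)$. These points form the sets $E(P)$ and $E^w(P)$, respectively.

**Definition 2.2.** A function $f:X\to\mathbb R$ is *quasiconcave* if
$$f((1-t)x+ty)\ge\min\{f(x),f(y)\}\qquad(x,y\in X,\ 0<t<1).$$
A quasiconcave function is *semistrictly* (resp., *strictly*) *quasiconcave* if this inequality is strict whenever $f(x)\neq f(y)$ (resp., whenever $x\ne y$).

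In [1, 2, 15] these last two properties are called strict and strong quasiconcavity. **Throughout the paper, every $f_i$ is semistrictly quasiconcave.** Treating the cases $f_i(x)>c$ and $f_i(x)=c$ separately, we obtain

$$f_i(x)\ge c,\quad f_i(y)>c\quad\Longrightarrow\quad f_i((1-t)x+ty)>c\quad(0<t\le1).\tag{2.1}$$

We shall refer to the following condition:

$$(H)\qquad F\text{ is one-to-one on }E(P).$$

It holds if some $f_i$ is strictly quasiconcave, because the midpoint of two distinct points with the same value then dominates both (cf. [14, Lemma 3.2]).

For $u\in C(I)$, the *section*
$$X(u)=\{x\in X:F(x)\ge u\}$$
is convex and closed in $X$. If $x$ is efficient, then $X(F(x))=F^{-1}(F(x))\subset E(P)$. We put
$$E_c(P)=\{x\in E(P):X(F(x))\text{ is compact}\},\qquad M=F(E_c(P)).$$
If $X$ is compact or $(H)$ holds, then $E_c(P)=E(P)$.

**Definition 2.3.** The *Chebyshev scalarization* of $(P)$ at $w\in C(I)$ is the problem

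$$(P_w)\qquad\text{Maximize } g_w(x)=\min_{i\in I}(f_i(x)-w_i)\quad\text{subject to }x\in X.$$

We denote by $W$ the set of all $w$ for which the solution set of $(P_w)$ is nonempty and compact.

Note that $W+\mathbb Re=W$ and $X(w+te)=\{x\in X:g_w(x)\ge t\}$.

**Definition 2.4.** A metrizable space $Y$ is an *absolute neighborhood retract* (ANR) if every continuous map into $Y$ from a closed subset $A$ of a metric space $Z$ extends continuously to a neighborhood of $A$. It is an *absolute retract* (AR) if such a map always extends to $Z$.

The following facts can be found in [13]. Normed spaces are ARs (Dugundji's theorem). An ANR is locally contractible, and its components are open and arcwise connected. The ARs are exactly the contractible ANRs. A locally contractible subset of $\mathbb R^n$ is an ANR.

The next result is needed only for Theorem 3.2(ii). A subset $K$ of a space has *property $UV^\infty$* if every open set $U\supset K$ contains an open set $V\supset K$ that is null-homotopic in $U$. Compact contractible subsets of an ANR have this property.

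**Lemma 2.1** (Haver [8]). *A closed continuous surjection between separable ANRs, all of whose fibers have property $UV^\infty$, is a homotopy equivalence.*

A multifunction is called *continuous* if it is both upper and lower semicontinuous.

## 3. Homotopy type of the solution sets

**Lemma 3.1.** *Let $X(u)$ be nonempty and compact, and let $V\supset X(u)$ be open in $X$. Then there is $\delta>0$ such that $X(u')$ is a compact (possibly empty) subset of $V$ whenever $\|u'-u\|\le\delta$.*

*Proof.* By local compactness, there is an open set $U\supset X(u)$ of $X$ whose closure $\overline U$ in $X$ is compact and contained in $V$. The function $g_u$ is negative on the compact set $\overline U\setminus U$, so $g_u<-\delta$ there for some $\delta>0$.

The convex set $X(u-\delta e)$ meets $U$ and misses its boundary. Hence it lies in $U$, and therefore it is compact. If $\|u'-u\|\le\delta$, then $X(u')$ is a closed subset of $X(u-\delta e)$. □

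Define
$$\Omega=\{u\in C(I):X(u)\text{ is compact and }F(x)\gg u\text{ for some }x\in X\},$$
and let $v(w)=\sup_X g_w$.

**Lemma 3.2.** (i) *A point $w$ belongs to $W$ if and only if $X(w+te)$ is nonempty and compact for some $t\in\mathbb R$.*

(ii) *The sets $\Omega$ and $W$ are open, $\Omega\subset W$, $M\subset W\setminus\Omega$, and $v=0$ on $M$.*

(iii) *The function $v$ is finite and continuous on $W$. There is a continuous function $\eta:W\to(0,\infty)$ such that*
$$w+(v(w)-t)e\in\Omega\qquad(w\in W,\ 0<t\le\eta(w)).\tag{3.1}$$

*Proof.* If $w\in W$, the solution set of $(P_w)$ is $X(w+v(w)e)$. Conversely, if the continuous function $g_w$ has a nonempty compact upper level set, its maximizers form a nonempty closed subset of that set. This proves (i), and it follows that $\Omega\cup M\subset W$.

For $p\in M$, efficiency gives $v(p)=0$, so $p\notin\Omega$. The set $\Omega$ is open by Lemma 3.1 and the compactness of $I$.

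For the remaining assertions we may assume $W\ne\emptyset$. Since $|g_w-g_{w'}|\le\|w-w'\|$, the function $v$ is then finite and $1$-Lipschitz on all of $C(I)$. Put
$$b(w)=\inf\{t\ge v(w)-1:X(w+te)\text{ is compact}\},$$
where the empty set counts as compact. Then $v(w)-1\le b(w)\le v(w)$, and $X(w+te)$ is compact for all $t>b(w)$. If $t$ is admissible in this infimum for $w$, then $t+\|w-w'\|$ is admissible for $w'$. Thus $b$ is $1$-Lipschitz.

By (i) and Lemma 3.1,
$$W=\{w:b(w)<v(w)\}.$$
So $W$ is open. Moreover, $w+te\in\Omega$ whenever $b(w)<t<v(w)$. Hence (3.1) holds with $\eta=(v-b)/2$. □

**Lemma 3.3.** *Let $C:\Omega\rightrightarrows X$ be a continuous multifunction with nonempty compact convex values. Fix $i\in I$ and $\varepsilon>0$, and put*
$$\mu(u)=\max_{C(u)}f_i,\qquad C'(u)=\{x\in C(u):f_i(x)\ge\mu(u)-\varepsilon\}.$$
*Then $C'$ is also continuous with nonempty compact convex values.*

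*Proof.* The assertion about the values is clear, and $\mu$ is continuous by Berge's maximum theorem [4]. If $u^k\to u$ and $x^k\in C'(u^k)$, a subsequence of $(x^k)$ converges to some $x\in C(u)$, and $f_i(x)\ge\mu(u)-\varepsilon$. So $C'$ is upper semicontinuous.

Let an open set $V$ meet $C'(u)$ at a point $x$. Apply (2.1) to $x$ and a maximizer of $f_i$ on $C(u)$. This gives $z\in V\cap C(u)$ and $\gamma>0$ with $f_i(z)>\mu(u)-\varepsilon+\gamma$. For $u'$ near $u$ we have $\mu(u')<\mu(u)+\gamma$, and $C(u')$ meets the open set
$$\{y\in V:f_i(y)>\mu(u)-\varepsilon+\gamma\}.$$
Hence $C'(u')$ meets $V$, and $C'$ is lower semicontinuous. □

**Lemma 3.4.** *There is a retraction $r:\Omega\cup M\to M$ such that $r(u)\ge u$ for all $u\in\Omega\cup M$.*

*Proof.* Put $C_0(u)=X(u)$ for $u\in\Omega$. This multifunction has nonempty compact convex values, and it is upper semicontinuous by Lemma 3.1.

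To see that it is lower semicontinuous, let an open set $V$ meet $X(u)$ at $x$, and choose $y$ with $F(y)\gg u$. By (2.1), the segment $[x,y]$ contains a point $z\in V$ with $F(z)\gg u$. Then $z\in X(u')$ for all $u'$ near $u$.

Let $(i_k)_{k\ge1}$ list a countable dense subset of $I$, with each element repeated infinitely often. Define
$$C_k(u)=\Big\{x\in C_{k-1}(u):f_{i_k}(x)\ge\max_{C_{k-1}(u)}f_{i_k}-\frac1k\Big\},\qquad C_\infty(u)=\bigcap_{k\ge0}C_k(u).$$
By Lemma 3.3, each $C_k$ is continuous with nonempty compact convex values. In particular, $C_\infty(u)$ is nonempty and compact.

For $x,y\in C_\infty(u)$ we have $|f_{i_k}(x)-f_{i_k}(y)|\le1/k$ for every $k$. So $F(x)$ and $F(y)$ agree on a dense subset of $I$, and therefore $F(x)=F(y)$. Let $r(u)$ be this common value. Clearly $r(u)\ge u$.

The set $C_\infty(u)$ is an intersection of upper level sets of the objectives. Thus $X(F(x))\subset C_\infty(u)$ for every $x\in C_\infty(u)$. Since $F$ is constant on $C_\infty(u)$, such a point $x$ is efficient, and its section is compact. Hence $r(u)\in M$.

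Put $r(p)=p$ for $p\in M$. This is consistent because $M\cap\Omega=\emptyset$. To prove continuity, fix $u\in\Omega\cup M$ and $\varepsilon>0$, and let
$$V=\{x\in X:\|F(x)-r(u)\|<\varepsilon\}.$$

Suppose $u\in\Omega$. Then $V\supset C_\infty(u)$, so compactness gives $V\supset C_k(u)$ for some $k$. All $u'$ near $u$ lie in $\Omega$ and satisfy $C_\infty(u')\subset C_k(u')\subset V$. Hence $\|r(u')-r(u)\|<\varepsilon$.

Suppose $u\in M$. Then $X(u)=F^{-1}(u)$ is a nonempty compact subset of $V$. By Lemma 3.1, $X(u')\subset V$ for $u'$ near $u$. Since $r(u')\in F(X(u'))$ for all $u'\in\Omega\cup M$, we again obtain $\|r(u')-r(u)\|<\varepsilon$. □

**Lemma 3.5.** *The set $M$ is an ANR, and the inclusion $M\subset W$ is a homotopy equivalence.*

*Proof.* If $W$ is empty, then so is $M$. Assume $W\neq\emptyset$.

Let $A$ be a nonempty closed subset of a metric space $(Z,d)$, and let $h:A\to M$ be continuous. Extend $h$ to a continuous map $\tilde h:Z\to C(I)$. The set $N=\tilde h^{-1}(W)$ is an open neighborhood of $A$. For $z\in N$, write $w=\tilde h(z)$ and put
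$$\kappa(z)=w+\big(v(w)-\min\{d(z,A),\eta(w)\}\big)e.$$
The map $\kappa$ is continuous. It equals $h$ on $A$, and it sends $N\setminus A$ into $\Omega$ by (3.1). So $r\circ\kappa:N\to M$ extends $h$, and $M$ is an ANR.

Next define continuous maps $q:W\to\Omega$ and $\rho:W\to M$ by
$$q(w)=w+(v(w)-\eta(w))e,\qquad\rho=r\circ q.$$
We claim that $\rho$ is a homotopy inverse of the inclusion.

Since $v=0$ on $M$, it follows from (3.1) that
$$(p,t)\longmapsto r\big(p-t\eta(p)e\big)\qquad(p\in M,\ 0\le t\le1)$$
is a homotopy in $M$ from the identity to $\rho|_M$.

For $w\in W$, the segment from $w$ to $q(w)$ lies in $W$, because $W+\mathbb Re=W$. A point $u$ of the segment from $q(w)$ to $\rho(w)$ satisfies $q(w)\le u\le\rho(w)$. Since $\rho(w)\in F(X)$, the section $X(u)$ is a nonempty closed subset of the compact set $X(q(w))$. Thus $u\in W$ by Lemma 3.2(i). Moving along these two segments in turn gives a homotopy in $W$ from the identity to $\rho$. □

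**Lemma 3.6.** *The map $F:E_c(P)\to M$ is a closed continuous surjection with compact convex fibers.*

*Proof.* The fiber over $p\in M$ is $X(p)$, so only closedness needs a proof. Let $A$ be closed in $X$, and let $p\in M\setminus F(A\cap E_c(P))$. Then $X(p)\subset X\setminus A$. By Lemma 3.1, $X(p')\subset X\setminus A$ for all $p'$ near $p$. No such $p'$ belongs to $F(A\cap E_c(P))$. □

The main result now follows.

**Theorem 3.1.** *Let $X$ be a nonempty locally compact convex subset of a normed space, and let the jointly continuous objectives $f_i$ $(i\in I)$ be semistrictly quasiconcave. Suppose that one of them is strictly quasiconcave or, more generally, that $(H)$ holds. Then $E(P)$ is an ANR, $W$ is open in $C(I)$, and*
$$F:E(P)\longrightarrow W$$
*is a homotopy equivalence.*

*Proof.* Under $(H)$ we have $E_c(P)=E(P)$, and the map in Lemma 3.6 is one-to-one. Hence it is a homeomorphism of $E(P)$ onto $M$. It remains to apply Lemmas 3.2 and 3.5. □

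**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold.*

(i) *$E(P)$ is locally contractible, and its components are arcwise connected and correspond bijectively to those of $W$. In particular, $E(P)$ is arcwise connected if and only if $W$ is connected.*

(ii) *$E(P)$ is contractible if and only if $W$ is contractible. In that case $E(P)$ is an AR.*

(iii) *If $X(F(x))$ is compact for every $x\in X$, in particular if $X$ is compact, then $E(P)$ is an AR.*

(iv) *$E(P)$ is a retract of $X$ if and only if it is closed in $X$ and $W$ is contractible.*

*Proof.* Parts (i) and (ii) follow from the theorem and the facts recalled in Section 2.

In (iii), Lemma 3.2(i) gives $F(X)\subset W$. So $W\ne\emptyset$, and the homotopy equivalence $E(P)\to W$ factors through the convex set $X$. It is therefore null-homotopic, and $W$ is contractible.

For (iv), a retract of $X$ is closed in $X$ and contractible. Conversely, if $E(P)$ is a closed AR, its identity map extends to $X$. □

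The hypothesis of (iii) only concerns sections at attained values, whereas that of [15] concerns all sections. Part (iv) is a counterpart of the bicriteria result [14, Theorem 4.1] for any number of objectives.

**Remark 3.1.** Consider an arbitrary family of continuous semistrictly quasiconcave functions on $X$, with no topology on the index set, one of which is strictly quasiconcave. Its efficient set is still an ANR, and it is an AR if $X$ is compact.

Indeed, $X\times X$ is second countable, so the union of the open sets $\{(x,y):f_i(y)<f_i(x)\}$ is the union of countably many of them. Thus a countable subfamily $f_1,f_2,\dots$ defines the same preorder on $X$. So does the jointly continuous family consisting of the functions $k^{-1}\arctan f_k$ and the zero function, indexed by $\{1/k:k\ge1\}\cup\{0\}$. Both $E(P)$ and $(H)$ depend only on the preorder, so Theorem 3.1 and Corollary 3.1(iii) apply.

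If $X\subset\mathbb R^n$ is closed and unbounded, Lemmas 3.1 and 3.2(i) give a direct test:

$$w\in W\iff\sup_{x\in X}g_w(x)>\limsup_{x\in X,\ \|x\|\to\infty}g_w(x).\tag{3.2}$$

**Example 3.1.** The following problem is due to Choo and Atkins [7]. Let $X=[2,\infty)\times[0,4]$ and
$$f_1(x)=\frac{x_1}{x_1+x_2-1},\qquad f_2(x)=\frac{x_1}{x_1-x_2+3}.$$
The identity $1/f_1+1/f_2=2+2/x_1$ shows that $F$ is one-to-one and that $\min\{f_1,f_2\}<1$. Since $F\to(1,1)$ at infinity, the upper limit in (3.2) is $1-\max\{w_1,w_2\}$.

If $w_1=w_2$, this value is not exceeded. If $w_1>w_2$, it is exceeded at $(x_1,0)$ for large $x_1$. If $w_2>w_1$, it is exceeded at $(x_1,4)$ for large $x_1$. Hence $W=\{w:w_1\ne w_2\}$, and Theorem 3.1 recovers the fact that $E(P)$ has exactly two components, both contractible.

Part of Theorem 3.1 remains true without $(H)$.

**Theorem 3.2.** *Under the standing assumptions of Section 2 alone, the following hold.*

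(i) *The map $F:E_c(P)\to W$ induces a bijection between the sets of connected components.*

(ii) *If $E_c(P)$ is an ANR, this map is a homotopy equivalence. This is the case if $X\subset\mathbb R^n$ is closed, $I$ is finite, and $X$ and the $f_i$ are semialgebraic.*

*Proof.* Under a closed continuous surjection with connected fibers, the preimage of a connected set is connected. So (i) follows from Lemmas 3.5 and 3.6. The first assertion of (ii) follows from these two lemmas and Lemma 2.1.

For semialgebraic data, $E_c(P)$ is semialgebraic by the Tarski–Seidenberg theorem, since compactness of a section means boundedness. Semialgebraic sets are locally contractible [5], so $E_c(P)$ is an ANR. □

The segment argument of [14, Theorem 3.2] carries Theorem 3.1 over to the arc components of
$$E_c^w(P)=\{x\in E^w(P):X(F(x))\text{ is compact}\}.$$

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, the inclusion $E(P)\subset E_c^w(P)$ induces a bijection between the sets of arc components. In particular, $E_c^w(P)$ is arcwise connected if and only if $W$ is connected.*

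*Proof.* By Lemma 3.2(i), $F$ maps $E_c^w(P)$ into $W$. If two efficient points can be joined in $E_c^w(P)$, their images can therefore be joined in $W$. By Theorem 3.1, the points can be joined in $E(P)$.

Now let $x\in E_c^w(P)$. The compact convex set $X(F(x))$ contains $x$ and lies in $E_c^w(P)$. With $(i_k)$ as in Lemma 3.4, a maximizer of $\sum_k2^{-k}f_{i_k}$ on this set is efficient. So a segment in $E_c^w(P)$ joins $x$ to $E(P)$. □

## 4. Classification in the case of $m$ objectives

In this section $I=\{1,\dots,m\}$ with $m\ge2$, and $|\cdot|$ is the Euclidean norm.

**Theorem 4.1.** (i) *Under the assumptions of Theorem 3.1, $E(P)$ is homotopy equivalent to an open subset of $\mathbb R^{m-1}$.*

(ii) *For every open set $U\subset\mathbb R^{m-1}$ there are $m$ strictly quasiconcave $C^\infty$ functions on a closed half-space of $\mathbb R^m$ whose efficient set is homeomorphic to $U$.*

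*Proof.* (i) Since $W+\mathbb Re=W$, the set $W$ is homeomorphic to $W_0\times\mathbb R$, where $W_0=\{w\in W:\sum_iw_i=0\}$. The set $W_0$ is open in a hyperplane of $\mathbb R^m$.

(ii) Let $\Delta\subset\mathbb R^{m-1}$ be a full-dimensional simplex with vertices $a^1,\dots,a^m$. Its interior is homeomorphic to $\mathbb R^{m-1}$, so we may assume $U\subset\Delta$. Choose a $C^\infty$ function $h:\mathbb R^{m-1}\to[0,1]$ with $\{h>0\}=U$. It has compact support, so the norm of its Hessian is bounded by some $L>0$.

Fix $0<\varepsilon<1/L$. On $D=\mathbb R^{m-1}\times[0,1]$, define
$$\varphi_i(y,s)=-|y-a^i|^2-\varepsilon(s-h(y))^2\qquad(i=1,\dots,m).$$
The second derivative of $\varphi_i$ in a direction $(\xi,\tau)\ne0$ is
$$-2|\xi|^2-2\varepsilon(\tau-h'(y)\xi)^2+2\varepsilon(s-h(y))\,h''(y)(\xi,\xi).$$
Since $|s-h(y)|\le1$, this is at most
$$-2(1-\varepsilon L)|\xi|^2-2\varepsilon(\tau-h'(y)\xi)^2<0.$$
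So each $\varphi_i$ is strictly concave on $D$.

The efficient set of $\Phi=(\varphi_1,\dots,\varphi_m)$ on $D$ is
$$G=\{(y,h(y)):y\in\Delta\}.$$
Indeed, a point $(y,s)\notin G$ is dominated by $(y',h(y'))$, where $y'$ is the point of $\Delta$ nearest to $y$. Conversely, if $y=\sum_i\lambda_ia^i$ is a convex combination, then $(y,h(y))$ is the unique maximizer of $\sum_i\lambda_i\varphi_i$ on $D$, so it is efficient.

Let $D'=\mathbb R^{m-1}\times(0,1]$. If a point of $D'$ is dominated by a point of $D$, it is also dominated by their midpoint, which lies in $D'$. Thus the efficient set of $\Phi$ on $D'$ is
$$G\cap D'=\{(y,h(y)):y\in U\},$$
which is homeomorphic to $U$.

Finally, let $X=\mathbb R^{m-1}\times[1,\infty)$ and $\Pi(x,t)=(x/t,1/t)$. This projective map is a diffeomorphism of $X$ onto $D'$ which takes open segments onto open segments. Hence the functions $f_i=\varphi_i\circ\Pi$ are $C^\infty$ and strictly quasiconcave on $X$. Their efficient set is $\Pi^{-1}(G\cap D')$. □

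**Corollary 4.1.** *Under the assumptions of Theorem 3.1, with $m$ objectives, the singular homology groups $H_k(E(P))$ vanish for $k\ge m-1$. The reduced homology in degree $m-2$ can be nonzero. For $m=2$, every component of $E(P)$ is an AR.*

*Proof.* Open subsets of $\mathbb R^{m-1}$ have no homology in degrees $k\ge m-1$. For the second assertion take $U=\mathbb R^{m-1}\setminus\{0\}$. For $m=2$, each component of $E(P)$ is an ANR homotopy equivalent to an interval. □

Our last example has a compact domain and concave objectives. It shows that $(H)$ cannot be omitted from Theorem 3.1. It also shows that the inclusion in Theorem 3.3 need not be a homotopy equivalence. In particular, arcwise connectedness of $E^w(P)$ in [14, Theorem 3.2] cannot be improved to contractibility.

**Example 4.1.** For $\sigma\in[-1,1]$, put
$$a_1=2-\sigma,\quad a_2=2+\sigma,\quad c_1=\sigma^2-\sigma^3(1-\sigma^2),\quad c_2=\sigma^2+\sigma^3(1-\sigma^2).$$
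Then $0<c_j\le2$ for $\sigma\ne0$. The point $c=(c_1,c_2)$ equals $0$ at $\sigma=0$ and $(1,1)$ at $\sigma=\pm1$.

For $t>0$, let $\sigma=\sin(1/t)$ and $\varepsilon(t)=\exp(-1/t)$. On $X=[0,T]\times[0,2]^2$, with points written as $(t,z)$, define
$$f_1=t,\qquad f_2=-t^2-\varepsilon(t)\sum_{j=1}^2a_j(z_j-c_j)^2,\qquad f_3=-t^2-|z|^2,$$
with $f_2(0,z)=0$. These functions are continuous, and $f_3$ is strictly concave.

*The function $f_2$ is concave if $T$ is small.* Put $Q=\varepsilon(t)a_j(z_j-c_j)^2$. Uniformly for $z_j\in[0,2]$, as $t\downarrow0$,
$$Q_{z_jz_j}\ge2\varepsilon(t),\qquad Q_{tz_j}=O(\varepsilon(t)t^{-2}),\qquad Q_{tt}=O(\varepsilon(t)t^{-4}).$$
Since $\varepsilon(t)t^{-4}\to0$, the Hessian of $t^2/2+Q$ in $(t,z_j)$ is positive definite for small $t>0$. Summing over $j$ and using continuity at $t=0$ proves the claim. Fix such a $T$.

*For the pair $(f_1,f_2)$, the efficient set is not arcwise connected.* For fixed $t>0$, the maximum of $f_2$ is $-t^2$, attained only at $z=c$. So the efficient set of this pair is
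$$\big(\{0\}\times[0,2]^2\big)\cup\{(t,c(\sin(1/t))):0<t\le T\}.$$
As $t\downarrow0$, the curve oscillates between $z=0$ and $z=(1,1)$, so no arc joins the two pieces. On the other hand, $W=\mathbb R^2$ because $X$ is compact.

*For the triple $(f_1,f_2,f_3)$, the set $E^w(P)$ is not contractible.* By concavity, a weakly efficient point $(t,z)$ maximizes $\sum_i\lambda_if_i$ for some nonzero $\lambda\ge0$. If $0<t<T$, then $(\lambda_2,\lambda_3)\ne0$, and maximization in $z$ gives

$$z_j=\frac{\theta a_j}{\theta a_j+1-\theta}\,c_j,\qquad\theta=\frac{\lambda_2\varepsilon(t)}{\lambda_2\varepsilon(t)+\lambda_3}\in[0,1].\tag{4.1}$$

Let $\Gamma_+$ (resp., $\Gamma_-$) be the compact set of points $z$ given by the first formula in (4.1), with $\theta\in[0,1]$ and $\sigma\in[0,1]$ (resp., $\sigma\in[-1,0]$). If $\theta\sigma=0$, then $z=0$. If $\theta,\sigma>0$, then $a_2>a_1$ and $c_2\ge c_1>0$. Hence $z_2>z_1$ unless $\theta=\sigma=1$, in which case $z=(1,1)$. Replacing $\sigma$ by $-\sigma$ interchanges the coordinates. Therefore

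$$\Gamma_+\cap\Gamma_-=\{0,(1,1)\}.\tag{4.2}$$

For large $k$, consider the interval and the point
$$J_k=\Big(\frac1{(k+1)\pi},\frac1{k\pi}\Big),\qquad x^k=\Big(\frac1{(k+1/2)\pi},(1,1)\Big).$$
The points $x^k$ and their limit $x^\infty=(0,(1,1))$ are efficient for $(f_1,f_2)$, so they belong to $E^w(P)$.

Suppose that $\Psi:E^w(P)\times[0,1]\to E^w(P)$ is a homotopy from the identity to a constant map. Write $\Psi(x^k,s)=(\tau_k(s),\zeta_k(s))$, including the case $k=\infty$. Then $\zeta_k\to\zeta_\infty$ uniformly on $[0,1]$.

Assume that $\zeta_\infty$ has no zero on $[0,s_0]$. The same is then true of $\zeta_k$ for large $k$. By (4.1), a weakly efficient point lying over an endpoint of $J_k$ has $z=0$. Hence $\tau_k([0,s_0])\subset J_k$. It follows that $\zeta_k([0,s_0])$ lies in $\Gamma_+$ for even $k$ and in $\Gamma_-$ for odd $k$. Passing to the limit and using (4.2), we get $\zeta_\infty=(1,1)$ on $[0,s_0]$.

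Since $\zeta_\infty(0)=(1,1)$, this shows that $\zeta_\infty$ cannot have a first zero. We may thus take $s_0=1$, and we obtain $\tau_k(1)\in J_k$ for all large $k$. The intervals $J_k$ are disjoint, so $\Psi(\cdot,1)$ is not constant, a contradiction.

For this triple, then, $E(P)$ is an AR by Corollary 3.1, while $E^w(P)$ is arcwise connected but not contractible.
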